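# Permutation Tests on Estimated Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous nuisance regressors, the stratified randomization test of D'Haultfœuille and Tuvaandorj (2024) is run on strata cut from an estimated regression index. We ask whether the way this index is estimated matters in large samples, and find two distinct effects. First, we derive the limit rejection probability of the test with the OLS index, for large or small strata. Its asymptotic size is one, even with independent Gaussian errors, and a lower bound shows that the failure is not specific to OLS. Second, in randomized experiments there is a sharp threshold at strata of size $\log n$. Below it, estimators that are asymptotically equivalent to OLS can produce any p-value. Above it, they all produce the same one. At the threshold, we obtain the exact range of the test statistic. Finally, rounding the index and adjusting within strata removes both effects, and gives a test that is asymptotically valid under heteroskedasticity.

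**Keywords:** Linear regressions, permutation tests, estimated strata, prognostic scores, asymptotic size.

## 1 Introduction

Comparing units with similar covariates is a standard way of controlling for them. When there are several continuous covariates, similarity is usually measured by a fitted score. The resulting strata are then treated as if they had been fixed in advance.

D'Haultfœuille and Tuvaandorj (2024, DT hereafter) propose a test of this kind for $\beta$ in the regression
$$y_i=\mu+X_i\beta+Z_i'\gamma+u_i,\qquad i=1,\dots,n. \tag{1.1}$$
Their stratified randomization (SR) test permutes units that share the same value of $Z_i$. It is exact under conditional independence and asymptotically robust to heteroskedasticity. For continuous $Z_i$, they suggest permuting within intervals of the index $Z_i'\hat\gamma$, where $\hat\gamma$ is the OLS estimator. They attribute the error of this approximate test to the width of the intervals, and their simulations suggest that the error vanishes when the intervals are narrow enough.

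Narrow intervals raise another question. The estimator $\hat\gamma$ depends on the outcome, and its error is of order $n^{-1/2}$, while a stratum with a few units has width of order $n^{-1}$. So who is compared with whom is determined by estimation noise. Does the conclusion of the test depend on how the index is estimated, and how large must the strata be for it not to? The objective of this paper is to answer these questions.

We first obtain the limit rejection probability of the approximate test. With Gaussian regressors and independent errors, the variance of the statistic exceeds that implied by the permutation distribution by the factor
$$1+\rho(\kappa-1),\qquad \kappa=\frac{\operatorname{Var}(X_i\mid Z_i'\gamma)}{\operatorname{Var}(X_i\mid Z_i)}.$$
Here $\rho$ is the limit of $1-S/n$, and $S$ is the number of nonempty strata. Hence the test recommended by DT has asymptotic size one. In their first simulation design, changing the sign of one coefficient moves the limit rejection rate from 5% to 15.4%. We also show that the failure persists with any estimator of $\gamma$ that converges at a polynomial rate and does not use the tested value.

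The second effect is present even if $X_i$ is randomly assigned, in which case the first one disappears. Suppose that there are $q$ covariates and that each stratum has $\ell$ units. As the index coefficients range over a ball of radius $n^{-a}$ around $\hat\gamma$, the normalized SR statistic fills an interval of half-length
$$\sqrt{2(q-1)(1-a)\,\frac{\log n}{\ell}}.$$
With $a>1/2$, all estimators in this ball are asymptotically equivalent to OLS. Yet if $\ell=o(\log n)$, one of them leads to rejection with probability tending to one. If $\ell/\log n\to\infty$, the choice among them is irrelevant.

Finally, we modify the test so that neither effect arises. The modified test has correct asymptotic level under heteroskedasticity, with any root-$n$ consistent estimator of $\gamma$.

The main technical difficulty is that, with small strata, the statistic is not asymptotically equicontinuous in the index coefficients. An expansion of $\hat\gamma$ therefore does not determine the behavior of the test. For the first result, we use the exact equivariance of OLS to write the rejection probability, up to a small error, as an average over strata that do not depend on the outcome. For the threshold, we show that the strata are almost unchanged by a rotation of the index of angle $n^{-1-\varepsilon}$, and almost entirely renewed by a rotation of angle $n^{-1+\varepsilon}$.

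**Related literature.** The paper is closest to DT, who leave the asymptotic validity of their approximate test open. We rely on the combinatorial central limit theorem of Tuvaandorj (2024), which extends theirs.

Stratification on a fitted outcome index goes back to Miettinen (1976); see also Hansen (2008). Pike, Anderson and Day (1979) pointed out that Miettinen's method exaggerates significance when the exposure is highly correlated with the confounders, and Cook and Goldman (1989) examined this by simulation. The direction of our first effect is thus known in epidemiology. Our contribution there is the limit theory for the permutation test, including strata of bounded size, and the lower bound over estimators.

For matching on an estimated score, Abadie and Imbens (2016) and Yang and Kim (2020) follow Andreou and Werker (2012) and round the estimator to a grid of mesh proportional to $n^{-1/2}$. Our limit theorem needs no rounding. Our threshold result shows that some restriction beyond asymptotic linearity is nevertheless necessary. Morucci, Noor-E-Alam and Rudin (2022) compute the range of a test statistic over equally good matchings in a given sample. We are not aware of an earlier asymptotic characterization of this range for index-based strata.

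The modified test combines two existing ideas. Regression adjustment after inexact matching is studied by Guo and Rothenhäusler (2023), and randomly shifted rounding is used by Impagliazzo, Lei, Pitassi and Sorrell (2022).

**Organization of the paper.** Section 2 defines the test. Section 3 studies the two effects of estimating the strata. Section 4 presents the modified test and Section 5 concludes. All proofs are in the appendix.

## 2 The set-up and definition of the test

### 2.1 Construction of the test

In (1.1), $X_i$ is scalar and $Z_i\in\mathbb R^q$ does not include the intercept. The dimension $q\ge2$ is fixed. Let $W_i=(X_i,Z_i')'$, and let $y,X,Z,W,u$ stack the observations. We test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$ and write $v=y-X\beta_0$. Throughout, $N$ is a standard normal variable with distribution function $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$.

Consider a partition of the units into $S$ nonempty strata of sizes $n_1,\dots,n_S$. Let $D$ be the projection matrix that subtracts stratum means, and $\mathbb S_n$ the group of permutations that preserve each stratum. For two vectors $\tilde X,\tilde v$ with mean zero in each stratum, define, with $0/0=0$,
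$$\mathcal W^\pi=\frac{\big(\sum_i\tilde X_i\tilde v_{\pi(i)}\big)^2}{\sum_i\tilde X_i^2\tilde v_{\pi(i)}^2},\qquad p=\frac{|\{\pi\in\mathbb S_n:\mathcal W^\pi\ge\mathcal W^{\mathrm{Id}}\}|}{|\mathbb S_n|}. \tag{2.1}$$
The SR test takes $\tilde X=DX$ and $\tilde v=Dv$, and rejects when $p\le\alpha$. DT also randomize at ties and allow for a diverging number of sampled permutations. Neither feature affects the limit rejection probability for a given estimator of the index, because the permutation distribution has a continuous limit.

### 2.2 Strata based on an index

A stratification rule assigns a partition to each $\theta\in\mathbb R^q$, as a measurable function of $(W,\theta)$. We write $D_\theta$, $S_\theta$ and $p(\theta)$ for the corresponding objects. We consider two rules in particular.

*Equal widths.* Divide the range of $Z_1'\theta,\dots,Z_n'\theta$ into $J$ intervals of equal length and discard the empty ones. DT (Section 4.2) recommend
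$$J=\left\lceil \frac{n}{\min\big(n^{1/2},\,1+2/|\widehat{\operatorname{corr}}(X,Z\theta)|\big)}\right\rceil, \tag{2.2}$$
which lies between $n^{1/2}$ and $n$.

*Equal sizes.* Sort the units by $Z_i'\theta$, breaking ties by label, and form consecutive groups of $\ell=\ell_n$ units. Whenever we use this rule, $\ell$ divides $n$ and $2\le\ell\le n^{1/4}$. We then write $\rho_n=1-1/\ell$. The case $\ell=2$ corresponds to matched pairs.

The approximate test of DT rejects when $p(\hat\gamma)\le\alpha$, with equal widths and $J$ given by (2.2). We also consider the restricted estimator $\hat\gamma_0$, obtained by regressing $v$ on a constant and $Z$.

## 3 Statistical properties of the test

The following condition is maintained throughout the paper.

**Assumption 1 (Sampling).** *The $(W_i,u_i)$ are i.i.d., with a distribution that does not depend on $n$, mean zero and finite moments of all orders. The matrix $\Gamma=\operatorname{Var}(W_i)$ is nonsingular and $\sigma^2=\operatorname{Var}(u_i)>0$.*

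Centering $W_i$ is only a normalization. We let $\Gamma_{ZZ}=\operatorname{Var}(Z_i)$. We also let $\sigma_e^2=1/(\Gamma^{-1})_{11}$, the residual variance in the linear projection of $X_i$ on $Z_i$.

### 3.1 Rejection probability with the OLS index

We work with independent errors, the case in which the original SR test is exact.

**Assumption 2 (Limit rejection probability).**

*(a) $u_i$ is independent of $W_i$ and has an absolutely continuous density with finite Fisher information $\mathcal I$.*

*Moreover, there are $c>0$, constants $\nu_n\ge n^c$ with $\nu_n/n\to\rho$, and a vector $m=(m_X,m_Z')'$ with $m_X>0$, such that the following hold at $\theta=\gamma+n^{-1/2}\xi$, for each fixed $\xi\in\mathbb R^q$:*

*(b) $(n-S_\theta)/\nu_n\xrightarrow{p}1$ and $W'D_\theta X/\nu_n\xrightarrow{p}m$.*

*(c) $\|D_\theta Z\theta\|^2$ and $X'D_\theta Z\theta$ are $o_p(\nu_n^{1/2})$.*

In (b), $\nu_n$ is the effective sample size and $m$ is the within-strata covariance of the regressors with $X_i$. Condition (c) says that the discretization error is negligible. Both conditions concern nonrandom indices only. The next lemma gives primitive conditions.

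**Lemma 3.1.** *Suppose that for $\theta$ near $\gamma$, the map $t\mapsto E[W_i\mid Z_i'\theta=t]$ is Lipschitz, with a constant that does not depend on $\theta$. Suppose also that $m(\theta)=E[\operatorname{Cov}(W_i,X_i\mid Z_i'\theta)]$ is continuous at $\gamma$, and that the first coordinate of $m(\gamma)$ is positive. Then Assumption 2(b)–(c) holds with $m=m(\gamma)$ in each of the following cases:*

1. *Equal sizes, with $\rho_n\to\rho$.*
2. *Equal widths, with $n^{1/2}\le J\le n$ and $Z_i'\gamma$ unbounded. In this case $\rho=1$.*
3. *Equal widths, with $n^{1/2}\le J\le n^2$ and $W_i$ Gaussian, provided that the first part of (b) holds.*

*In Cases 2 and 3, $J$ may depend on $(W,\theta)$.*

**Theorem 3.2 (Limit rejection probability).** *Let Assumption 2 hold.*

1. *If $\beta=\beta_0+hn^{-1/2}$, then*
$$P(p(\hat\gamma)\le\alpha)\to P\Big(\big|\lambda^{1/2}N+h(\rho m_X)^{1/2}/\sigma\big|>z\Big),\qquad \lambda=1+\rho\Big(\frac{m_X}{\sigma_e^2}-\frac{m'\Gamma^{-1}m}{m_X}\Big).$$
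2. *If $\beta=\beta_0$, then*
$$P(p(\hat\gamma_0)\le\alpha)\to P\big(\lambda_0^{1/2}|N|>z\big),\qquad \lambda_0=1-\rho\,\frac{m_Z'\Gamma_{ZZ}^{-1}m_Z}{m_X}.$$

The intuition is as follows. The vector $Z\hat\gamma$ is nearly constant within strata, so under $H_0$ the numerator of the statistic is close to
$$X'Du-X'DZ(\hat\gamma-\gamma).$$
If $\rho>0$ and $m_Z\neq0$, the two terms are of the same order. A random permutation destroys the within-strata correlation between $X$ and $Z$, so the permutation distribution reflects only the first term.

**Corollary 3.3.** *Suppose that Assumption 2(a) holds, $W_i$ is Gaussian and $\gamma\ne0$. Let $\kappa=\operatorname{Var}(X_i\mid Z_i'\gamma)/\operatorname{Var}(X_i\mid Z_i)$. In each case of Lemma 3.1,*
$$\lambda=1+\rho(\kappa-1),\qquad \lambda_0=1-\rho(1-1/\kappa).$$
*In particular, the null rejection probability of the approximate test of DT tends to $2\Phi(-z/\sqrt\kappa)$. The supremum of this limit over Gaussian designs is one.*

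Table 1 evaluates the limit under $H_0$.

**Table 1: Limit rejection rates (%) with the OLS index, at nominal level 5%.**

| $\kappa$ | 1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Pairs ($\rho=1/2$) | 5.0 | 8.0 | 11.0 | 25.8 | 40.3 |
| Rule (2.2) ($\rho=1$) | 5.0 | 11.0 | 16.6 | 38.1 | 53.5 |

When $\kappa>1$, the level is correct only if $\rho=0$, that is, if almost all strata are singletons. The test then has no power against $n^{-1/2}$ alternatives. This requirement is the opposite of the condition $S/n\to0$ that DT impose for exact strata. With the restricted estimator, the test is instead conservative.

**Remark 1.** In all the designs of DT, $E[X_i\mid Z_i]$ is a function of $Z_i'\gamma$. Then $m_Z=0$ and $\lambda=1$, which explains why their simulations do not reveal the problem. Consider their DGP1′ with three covariates:
$$X_i=2^{-1/2}\big[3^{-1/2}(Z_{i1}+Z_{i2}+Z_{i3})+e_i\big],$$
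where $(Z_i',e_i,u_i)'$ is standard normal and $\gamma=(1,1,1)'$. Replacing $\gamma$ by $(1,1,-1)'$ gives $\kappa=17/9$ and a limit rejection rate of 15.4%.

### 3.2 Other estimators of the index

One might try to remove the distortion by shrinking $\hat\gamma$, or by computing it on a subsample. The next result rules out such remedies. Let $P_{n,h}$ be the distribution of the data when the coefficients are $(\beta,\gamma')'+hn^{-1/2}$, with $h\in\mathbb R^{q+1}$. Let $p_h(\theta)$ be the p-value for the hypothesis that is true under $P_{n,h}$, namely $\beta_0=\beta+h_1n^{-1/2}$.

**Theorem 3.4 (Lower bound).** *Suppose that $W_i$ and $u_i$ are independent and Gaussian, and $\gamma\ne0$. Use equal sizes, with $\rho_n\to\rho$. Let $\hat\theta$ be any function of $(y,W)$ such that $\hat\theta-\gamma=O_p(n^{-c})$ under $P_{n,0}$, for some $c>0$. Then*
$$\sup_H\ \liminf_{n\to\infty}\ \max_{h\in H}P_{n,h}\big(p_h(\hat\theta)\le\alpha\big)\ \ge\ 2\Phi\big(-z/\sqrt{\rho\kappa}\big),$$
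*where the supremum is over finite sets $H\subset\mathbb R^{q+1}$.*

The SR test behaves as if all the within-strata variation of $X$ were informative about $\beta$. When $\rho\kappa>1$, this exceeds the information in the sample. For $\rho=1$, the bound equals the rejection rate obtained with OLS.

### 3.3 Sensitivity to negligible changes in the index

We now remove confounding altogether.

**Assumption 3 (Randomized regressor).**

*(a) $X_i$, $Z_i$ and $u_i$ are mutually independent and sub-Gaussian, and $\gamma\ne0$.*

*(b) The one- and two-dimensional orthogonal projections of $Z_i$ have densities bounded by a common constant.*

The regressor $X_i$ may be a binary treatment. Condition (b) holds if $Z_i$ is Gaussian, or if it has a bounded density and bounded support.

Under Assumption 3 and with equal sizes, the test based on $\hat\gamma_0$ is valid in finite samples, because under $H_0$ the strata and $v$ are independent of $X$. Moreover, $\hat\gamma-\hat\gamma_0=O_p(n^{-1})$. To see what happens slightly further away, fix $a\in(0,1)$ and let
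$$\Theta_n=\{\theta:\|\theta-\hat\gamma\|\le n^{-a}\},\qquad b_n=\Big(2(q-1)(1-a)\frac{\log n}{\ell}\Big)^{1/2}.$$
Let $t_{\rm OLS}$ be the usual t-statistic for $H_0$ in (1.1), and
$$t_\theta=\frac{X'D_\theta v}{(n\rho_n\sigma^2\operatorname{Var}(X_i))^{1/2}}.$$

**Theorem 3.5 (Range of the statistic).** *Let Assumption 3 and $H_0$ hold, and use equal sizes. Then:*

1. $\sup_{\theta\in\Theta_n}|p(\theta)-2\Phi(-|t_\theta|)|\xrightarrow{p}0$.
2. *The extreme values of $t_\theta$ satisfy*
$$\max_{\theta\in\Theta_n}t_\theta=\rho_n^{1/2}t_{\rm OLS}+b_n+o_p(1+b_n),\qquad \min_{\theta\in\Theta_n}t_\theta=\rho_n^{1/2}t_{\rm OLS}-b_n+o_p(1+b_n).$$
3. *The largest gap between consecutive elements of $\{t_\theta:\theta\in\Theta_n\}$ is $o_p(1)$.*

The constant has a simple interpretation. The ball $\Theta_n$ contains about $n^{(q-1)(1-a)}$ directions that are $n^{-1}$ apart. Their statistics have a common component $\rho_n^{1/2}t_{\rm OLS}$, and nearly independent remainders of variance $1/\ell$.

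**Corollary 3.6.** *Under the conditions of Theorem 3.5, suppose that $b_n\to b\in[0,\infty]$. Then*
$$P\Big(\min_{\theta\in\Theta_n}p(\theta)\le\alpha\Big)\to P(|N|>z-b),\qquad P\Big(\max_{\theta\in\Theta_n}p(\theta)\le\alpha\Big)\to P(|N|>z+b).$$
*If $\ell/\log n\to\infty$, then $p(\theta)=2\Phi(-|t_{\rm OLS}|)+o_p(1)$ uniformly on $\Theta_n$. If $\ell/\log n\to0$, the Hausdorff distance between $\{p(\theta):\theta\in\Theta_n\}$ and $[0,1]$ is $o_p(1)$.*

Take $a>1/2$ and $\ell=o(\log n)$. An estimator that minimizes $p(\theta)$ over $\Theta_n$ has the same influence function as OLS, and it rejects a true null with probability tending to one. Hence Theorem 3.2 cannot be extended to all asymptotically linear estimators. Its proof does apply to any estimator that has the same expansion as OLS and is exactly equivariant, meaning that it increases by $d$ when $y$ is replaced by $y+Zd$.

## 4 A modified test

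Each effect suggests a correction. The second one disappears if the strata are insensitive to errors of order $n^{-1/2}$ in the index. The first one disappears if the regressor is uncorrelated with $Z$ within strata.

Let $\hat\theta$ be an estimator of $\gamma$. Draw $U$ uniformly on $[0,1]^q$, independently of the data and of $\hat\theta$. With $\delta_n=n^{-1/3}$, define coordinatewise
$$[\theta]=\delta_n\big(\lfloor\theta/\delta_n+U\rfloor-U\big).$$
Let $D=D_{[\hat\theta]}$. The modified p-value $p^*$ is given by (2.1), with
$$\tilde X=RX,\qquad R=D-DZ(Z'DZ+n^{1/2}I_q)^{-1}Z'D,\qquad \tilde v=D(v-Z\hat\theta).$$
The ridge term handles the near-singularity of $Z'DZ$ in the direction of the index. If $Z_i$ is constant within strata, then $DZ=0$ and we recover the statistic of DT.

**Assumption 4 (Validity of the modified test).**

*(a) $E[u_i\mid W_i]=0$, $\sigma_i^2=E[u_i^2\mid W_i]$ is bounded away from zero, and $E[u_i^4\mid W_i]$ is bounded.*

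*(b) $E[\operatorname{Var}(X_i\mid Z_i)]>0$.*

*(c) The rule depends only on $(Z,\theta)$, and each stratum has at least $\ell_n\to\infty$ units.*

*(d) $\hat\theta-\gamma=O_p(n^{-1/2})$, where $\gamma$ may vary arbitrarily with $n$.*

**Theorem 4.1 (Asymptotic validity).** *Let Assumption 4 hold and $\beta=\beta_0+hn^{-1/2}$. Then*
$$P(p^*\le\alpha)=P(|N+h\Delta_n|>z)+o(1),\qquad \Delta_n=\frac{\tilde X'X}{(n\sum_i\tilde X_i^2\sigma_i^2)^{1/2}},$$
*where $N$ is independent of $\Delta_n$. With probability tending to one, $\Delta_n$ exceeds a positive constant. If $E[X_i\mid Z_i]$ is affine, then $\Delta_n\xrightarrow{p}E[e_i^2]/E[e_i^2u_i^2]^{1/2}$, where $e_i=X_i-E[X_i\mid Z_i]$.*

The modified test thus has asymptotic level $\alpha$, including at $\gamma=0$ and with strata below the $\log n$ threshold. It has power against local alternatives. When $E[X_i\mid Z_i]$ is affine, this power equals that of the heteroskedasticity-robust Wald test.

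## 5 Conclusion

Estimated strata cannot in general be treated as fixed in a permutation test. The estimation error of the index inflates the variance of the statistic by a factor that has no upper bound. If the strata have $o(\log n)$ units, errors that are negligible for estimating $\gamma$ can also determine the outcome of the test. Rounding the index and adjusting within strata restores asymptotic validity.

Our results are asymptotic, with a scalar regressor of interest and a fixed number of covariates. The threshold is proved for a randomized regressor and strata of equal size, and we do not know its constant in other cases. We have not studied the finite-sample performance of the modified test.

## References

Abadie, A. and G. W. Imbens (2016). Matching on the estimated propensity score. *Econometrica 84*, 781–807.

Andreou, E. and B. J. M. Werker (2012). An alternative asymptotic analysis of residual-based statistics. *Review of Economics and Statistics 94*, 88–99.

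Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Cook, E. F. and L. Goldman (1989). Performance of tests of significance based on stratification by a multivariate confounder score or by a propensity score. *Journal of Clinical Epidemiology 42*, 317–324.

D'Haultfœuille, X. and P. Tuvaandorj (2024). A robust permutation test for subvector inference in linear regressions. *Quantitative Economics 15*, 27–87. Section numbers refer to arXiv:2205.06713.

Guo, K. and D. Rothenhäusler (2023). On the statistical role of inexact matching in observational studies. *Biometrika 110*, 631–644.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika 95*, 481–488.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022). Reproducibility in learning. *Proceedings of the 54th ACM Symposium on Theory of Computing*, 818–831.

Miettinen, O. S. (1976). Stratification by a multivariate confounder score. *American Journal of Epidemiology 104*, 609–620.

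Morucci, M., M. Noor-E-Alam and C. Rudin (2022). A robust approach to quantifying uncertainty in matching problems of causal inference. *INFORMS Journal on Data Science 1*, 156–171.

Pike, M. C., J. Anderson and N. Day (1979). Some insights into Miettinen's multivariate confounder score approach to case-control study analysis. *Epidemiology and Community Health 33*, 104–106.

Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications 5*, 302–305.

Yang, S. and J. K. Kim (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. *Scandinavian Journal of Statistics 47*, 839–861.

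## A Proofs

### A.1 Notation and abbreviations

We write w.p.a.1 for "with probability approaching one", and $C$ for a constant that may change between occurrences. A term is $O_p(n^{c+})$ if it is $O_p(n^{c+\varepsilon})$ for every $\varepsilon>0$. By Assumption 1, $\max_i(\|W_i\|+|u_i|)=O_p(n^{0+})$. For sub-Gaussian variables, this maximum is $O_p(\sqrt{\log n})$.

A family is *polynomial* if it has $O(n^C)$ elements. With equal sizes, the partition is determined by the signs of the $\binom n2$ linear forms $\theta\mapsto(Z_i-Z_j)'\theta$. These forms have $O(n^{2q})$ sign patterns, so given $Z$, the family $\{D_\theta:\theta\in\mathbb R^q\}$ is polynomial.

Let $\tilde X^s$ and $\tilde v^s$ be the subvectors for stratum $s$. Summing over strata with $n_s\ge2$, define
$$A=\sum_i\tilde X_i^2\tilde v_i^2,\qquad B=\sum_s\frac{\|\tilde X^s\|^2\|\tilde v^s\|^2}{n_s},\qquad V=\sum_s\frac{\|\tilde X^s\|^2\|\tilde v^s\|^2}{n_s-1}.$$
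Then $V/2\le B\le V$. Each of $A^{1/2}$, $B^{1/2}$ and $V^{1/2}$ is a seminorm in $\tilde v$ for fixed $\tilde X$, and conversely. Moreover,
$$\max(A,B,V)\le2\min\big(\|\tilde v\|^2\max_i\tilde X_i^2,\ \|\tilde X\|^2\max_i\tilde v_i^2\big).\tag{A.1}$$
If $\mathrm{rg}$ denotes the range of the coordinates of $Z\theta$, then
$$\|D_\theta Z\theta\|^2\le \ell\,\mathrm{rg}^2\ \text{ (equal sizes)},\qquad \|D_\theta Z\theta\|^2\le n\,\mathrm{rg}^2/J^2\ \text{ (equal widths)}.\tag{A.2}$$

We use the inequalities of Whittle (1960). For $k\ge2$ and independent centered $\eta_i$ with $L^{2k}$ norms at most $M$, they give
$$\|c'\eta\|_{L^k}\le C_kM\|c\|,\qquad \|\eta'Q\eta-E[\eta'Q\eta]\|_{L^k}\le C_kM^2\|Q\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. For the bounded differences, Hanson–Wright, Sudakov–Fernique and Gaussian concentration inequalities, see Vershynin (2018).

### A.2 Lemma 3.1

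Fix $\xi$. Let $D=D_\theta$, $F=Z\theta$, $\eta_i=W_i-E[W_i\mid F_i]$ and $\Sigma_i=\operatorname{Var}(W_i\mid F_i)$. Take $\nu_n=n\rho_n$ in Case 1 and $\nu_n=n$ in Case 2.

In Case 2, $\mathrm{rg}\xrightarrow{p}\infty$. For any $M>0$,
$$S_\theta\le 2MJ/\mathrm{rg}+2+|\{i:|F_i|>M\}|.$$
Dividing by $n$ and letting $n$ and then $M$ tend to infinity gives $S_\theta=o_p(n)$. Thus $(n-S_\theta)/\nu_n\xrightarrow{p}1$ in all three cases.

Given $F$, the $\eta_i$ are independent and centered, and the maximum of their conditional moments of any fixed order is $O_p(n^{0+})$. The matrix $D$ is one of at most $n^2$ matrices that are functions of $F$, and $\|D\|_F^2=n-S_\theta$. Whittle's inequalities with $k$ large, polarization and a union bound give
$$\eta'D\eta=\sum_iD_{ii}\Sigma_i+O_p(n^{0+})\nu_n^{1/2},\qquad \eta'DF=O_p(n^{0+})\|DF\|.$$

The matrix $\sum_iD_{ii}\Sigma_i/\nu_n$ differs from $n^{-1}\sum_i\Sigma_i$ by $o_p(1)$. In Case 1, this is because $D_{ii}=\rho_n$, and in Case 3, because $\Sigma_i$ is constant. In Case 2, it follows from $\sum_i(1-D_{ii})^2\le S_\theta=o_p(n)$ and the Cauchy–Schwarz inequality. By Chebyshev's inequality and continuity of $m(\cdot)$, the matrix $\eta'D\eta/\nu_n$ is therefore $O_p(1)$ and its first column converges to $m(\gamma)$.

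A within-stratum sum of squares is proportional to the sum of squared pairwise differences. The Lipschitz condition thus implies $\|D(W-\eta)\|_F\le C\|DF\|$. By (A.2), $\|DF\|^2$ is $O_p(n^{1/4+})$ in Case 1 and $O_p(n^{0+})$ in the other cases. Hence $\|DF\|^2=o_p(\nu_n^{1/2})$ and $W'DX/\nu_n\xrightarrow{p}m(\gamma)$. Finally,
$$|X'DF|\le C\|DF\|^2+O_p(n^{0+})\|DF\|=o_p(\nu_n^{1/2}).\qquad\square$$

### A.3 Theorem 3.2

We treat both parts together. Let $\bar\gamma$ be $\hat\gamma$ or $\hat\gamma_0$, with $h=0$ in the latter case. Then
$$G_n\equiv n^{1/2}(\bar\gamma-\gamma)=Kn^{-1/2}W'u+o_p(1),$$
where $K=[0,I_q]\Gamma^{-1}$ for $\hat\gamma$ and $K=[0,\Gamma_{ZZ}^{-1}]$ for $\hat\gamma_0$. Let $\phi(\theta,v)$ be the rejection indicator for the strata defined by $\theta$ and the outcome vector $v$. We seek the limit of $\Pi_n=E[\phi(\bar\gamma,v)]$.

**Step 1: Reduction to strata that do not depend on the outcome.**

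Fix $\varepsilon>0$. Let $\zeta\sim\mathcal N(0,\varepsilon^2I_q)$ be independent of the data, with density $\varphi_\varepsilon$. Let $\Pi_n^\varepsilon$ be the rejection probability when $u$ is replaced by $u+n^{-1/2}Z\zeta$.

The density $f$ of $u_i$ satisfies
$$\int\big(f^{1/2}(x-d)-f^{1/2}(x)\big)^2dx\le\mathcal Id^2/4.$$
The squared Hellinger distance is subadditive over product measures, and the Hellinger distance bounds the total variation distance. Conditioning on $(W,\zeta)$, we obtain
$$|\Pi_n-\Pi_n^\varepsilon|\le E\big[(\mathcal I\|Z\zeta\|^2/(4n))^{1/2}\big]\le C\varepsilon.\tag{A.3}$$

By equivariance, the perturbation changes $\bar\gamma$ into $\theta_\xi=\gamma+n^{-1/2}\xi$, where $\xi=G_n+\zeta$. It changes $v$ into $v-Z\bar\gamma+Z\theta_\xi$. Changing variables from $\zeta$ to $\xi$ gives
$$\Pi_n^\varepsilon=\int E\big[\phi(\theta_\xi,\,v-Z\bar\gamma+Z\theta_\xi)\,\varphi_\varepsilon(\xi-G_n)\big]\,d\xi.\tag{A.4}$$

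**Step 2: Limit of the integrand.**

Fix $\xi$. Now $D=D_{\theta_\xi}$ and $\tilde X=DX$ are functions of $W$. The test in (A.4) uses $\tilde v=Du+w$, with
$$w=hn^{-1/2}DX-n^{-1/2}DZG_n+DZ\theta_\xi.$$
By Assumption 2, $\|w\|=o_p(\nu_n^{1/4})$ and $\|\tilde X\|^2/\nu_n\xrightarrow{p}m_X$. Lemma B.2 then shows that the p-value equals $2\Phi(-|\tau_n|)+o_p(1)$, where
$$\tau_n=\frac{\tilde X'\tilde v}{\sigma\|\tilde X\|}=\frac{\nu_n^{-1/2}\tilde X'u-\rho^{1/2}m_Z'G_n+h\rho^{1/2}m_X}{\sigma m_X^{1/2}}+o_p(1).$$

By the Lindeberg theorem conditional on $W$, the vector $(\nu_n^{-1/2}\tilde X'u,\ n^{-1/2}u'W)'$ is asymptotically normal, with variance
$$\sigma^2\begin{pmatrix}m_X&\rho^{1/2}m'\\ \rho^{1/2}m&\Gamma\end{pmatrix}.$$
Hence $(\tau_n,G_n)$ converges in distribution to a Gaussian vector $(\tau,G)$, whose law does not depend on $\xi$. The mean of $\tau$ is $h(\rho m_X)^{1/2}/\sigma$, and
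$$m_X\operatorname{Var}(\tau)=m_X-2\rho\,m_Z'Km+\rho\,m_Z'K\Gamma K'm_Z.$$

For $\hat\gamma_0$, the right-hand side is $m_X\lambda_0$. For $\hat\gamma$, let $m_0=(0,m_Z')'$, so that $K'm_Z=\Gamma^{-1}m_0$. The right-hand side is then
$$m_X+\rho\big[(m-m_0)'\Gamma^{-1}(m-m_0)-m'\Gamma^{-1}m\big]=m_X\lambda.$$
Positive semidefiniteness of the variance matrix above gives $m_X\ge\rho\,m'\Gamma^{-1}m$, which implies $\lambda>0$. Thus $P(|\tau|=z)=0$ in both parts, and the integrand in (A.4) converges to $E[1(|\tau|>z)\varphi_\varepsilon(\xi-G)]$.

**Step 3: Conclusion.**

The limit of the integrand integrates to $P(|\tau|>z)$. Fatou's lemma, applied to (A.4) and to its analogue for $1-\phi$, gives $\Pi_n^\varepsilon\to P(|\tau|>z)$. The result follows from (A.3) by letting $\varepsilon\to0$. $\square$

### A.4 Corollary 3.3

The smoothness conditions of Lemma 3.1 hold by Gaussianity. Write $X_i-E[X_i\mid Z_i'\gamma]=c'W_i$. Then $m=\Gamma c$ and $m_X=c'\Gamma c$, so $m'\Gamma^{-1}m=m_X$. Also, $\sigma_e^2=\operatorname{Var}(X_i\mid Z_i)$ and
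$$m_Z'\Gamma_{ZZ}^{-1}m_Z=\operatorname{Var}(E[c'W_i\mid Z_i])=m_X-\sigma_e^2.$$
This gives both formulas. Rule (2.2) falls under Case 2, so $\rho=1$.

Finally, take $(Z_i',e_i)'$ standard normal, $\gamma=(1,0,\dots,0)'$ and $X_i=dZ_{i2}+e_i$. Then $\kappa=1+d^2$, which is arbitrarily large. $\square$

### A.5 Theorem 3.4

Let $s^2=\operatorname{Var}(X_i\mid Z_i'\gamma)$ and $\tilde\beta=X'D_{\hat\theta}y/X'D_{\hat\theta}X$. Fix $h$ and write $\beta_n=\beta+h_1n^{-1/2}$. By contiguity, $\hat\theta-\gamma=O_p(n^{-c})$ under $P_{n,h}$. Lemma B.4 then gives, under $P_{n,h}$,
$$p_h(\hat\theta)=2\Phi\big(-(n\rho)^{1/2}s\,|\tilde\beta-\beta_n|/\sigma\big)+o_p(1).$$
For any $d>z\sigma/(s\rho^{1/2})$, it follows that
$$P_{n,h}(p_h(\hat\theta)\le\alpha)\ge P_{n,h}(n^{1/2}|\tilde\beta-\beta_n|>d)-o(1).$$

The model for $(\beta,\gamma')'$ is differentiable in quadratic mean, with information $\Gamma/\sigma^2$. Apply the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) with the loss $1(|x|>d)$. It states that every estimator $\tilde\beta$ satisfies
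$$\sup_H\liminf_n\max_{h\in H}P_{n,h}(n^{1/2}|\tilde\beta-\beta_n|>d)\ge2\Phi(-d\sigma_e/\sigma).$$
Let $d$ decrease to $z\sigma/(s\rho^{1/2})$ and use $\kappa=s^2/\sigma_e^2$. $\square$

### A.6 Theorem 3.5

W.p.a.1, $\Theta_n$ lies in the ball of radius $n^{-c}$ around $\gamma$, for any $0<c<\min(a,1/2)$. Part 1 therefore follows from Lemma B.4.

For the other parts, we rescale $X$ and $y$ so that $\operatorname{Var}(X_i)=\sigma^2=1$. This multiplies the radius of $\Theta_n$ by a constant, which plays no role below. Since $X'Z=O_p(n^{1/2})$, we have $t_{\rm OLS}=n^{-1/2}X'u+o_p(1)$ and $\hat\gamma-\hat\gamma_0=O_p(n^{-1})$. Hence, w.p.a.1,
$$\Theta_n^-\subset\Theta_n\subset\Theta_n^+,$$
where $\Theta_n^-$ and $\Theta_n^+$ are the balls centered at $\hat\gamma_0$ with radii $n^{-a}/2$ and $2n^{-a}$. Under $H_0$, these two balls are functions of $(Z,u)$, and so are independent of $X$.

**Step 1: Decomposition of the statistic.**

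Let $C_\theta=D_\theta-\rho_nI_n$. Its $(i,j)$ entry is $-1/\ell$ if $i$ and $j$ are distinct units of the same stratum, and zero otherwise. Its operator norm is at most one, and $\|C_\theta\|_F^2=n\rho_n/\ell$. Define
$$g_\theta=\frac{X'C_\theta u}{(n\rho_n/\ell)^{1/2}}.$$

By (A.2), uniformly on $\Theta_n^+$,
$$\|D_\theta Z\gamma\|\le\|Z(\gamma-\theta)\|+\|D_\theta Z\theta\|=O_p\big(n^{1/2-a}+(\ell\log n)^{1/2}\big).$$
Conditional on $(Z,u)$, a sub-Gaussian union bound over the polynomial family of partitions gives $\sup_{\Theta_n^+}|X'D_\theta Z\gamma|=o_p(n^{1/2})$. Therefore, uniformly on $\Theta_n^+$,
$$t_\theta=\rho_n^{1/2}t_{\rm OLS}+\ell^{-1/2}g_\theta+o_p(1).\tag{A.5}$$

**Step 2: Covariance and oscillation of $g$.**

The variable $g_\theta$ depends only on the direction of $\theta$. Consider the pairs of distinct units that share a stratum under $\theta_1$, and let $r(\theta_1,\theta_2)$ be the proportion of them that also share a stratum under $\theta_2$. Then
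$$\operatorname{tr}(C_{\theta_1}C_{\theta_2})=r(\theta_1,\theta_2)\,n\rho_n/\ell.$$

Apply the Hanson–Wright inequality conditional on $Z$, with a union bound over pairs of partitions. It shows that $u'C_{\theta_1}C_{\theta_2}u$ differs from this trace by $O_p((n\ell^{-1}\log n)^{1/2})$, uniformly. Since $\ell\le n^{1/4}$,
$$\sup_{\theta_1,\theta_2}\big|\operatorname{Cov}(g_{\theta_1},g_{\theta_2}\mid Z,u)-r(\theta_1,\theta_2)\big|=O_p(n^{-1/3}).\tag{A.6}$$
In particular, a sub-Gaussian union bound gives $\sup_\theta|g_\theta|=O_p(\sqrt{\log n})$.

Fix $0<\varepsilon<\min(1/3,1-a)$. By Lemma B.3(1), two unit vectors at distance at most $n^{-1-\varepsilon}$ assign the same rank to all but $O_p(n^{1-\varepsilon}\log n)$ units. For such vectors, $1-r=O_p(n^{-\varepsilon}\log n)$ uniformly. By (A.6), the conditional variance of $g_{\theta_1}-g_{\theta_2}$ satisfies the same bound. Another union bound yields
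$$\sup\big\{|g_{\theta_1}-g_{\theta_2}|:\ \|\theta_1\|=\|\theta_2\|=1,\ \|\theta_1-\theta_2\|\le n^{-1-\varepsilon}\big\}=o_p(1).\tag{A.7}$$

Join a minimizer and a maximizer of $t_\theta$ by a segment in $\Theta_n$, and move along it in steps of length at most $n^{-2}$. By (A.5) and (A.7), the largest increment of $t_\theta$ is $o_p(1)$. This proves Part 3.

**Step 3: Reduction to Gaussian maxima.**

By passing to subsequences, we can treat the cases $\ell>\log^2n$ and $\ell\le\log^2n$ separately. In the first case, $b_n\to0$ and $\ell^{-1/2}\sup_\theta|g_\theta|=o_p(1)$, so Part 2 holds. In the second case, it suffices to prove
$$\max_{\Theta_n}g_\theta=\big(2(q-1)(1-a)\log n\big)^{1/2}(1+o_p(1)),\tag{A.8}$$
together with the same statement for $-g$, whose proof is identical.

Let $\mathcal T$ be a polynomial set of directions that depends only on $(Z,u)$. Write $g_\theta=\sum_ic_{\theta i}X_i$, where
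$$\max_{\theta,i}|c_{\theta i}|\le(2\ell/n)^{1/2}\max_i|u_i|=O_p(n^{-1/2+}).$$

We use the Lindeberg argument for a smoothed maximum (Chatterjee 2005). Let $L=\log n$. The function $M=L^{-1}\log\sum_{\mathcal T}\exp(Lg_\theta)$ differs from $\max_{\mathcal T}g_\theta$ by a bounded amount. Let $\psi$ have three bounded derivatives, and let $x\in\mathbb R$. The third derivative of $\psi(M-x)$ with respect to $X_i$ is bounded by $CL^2\max_\theta|c_{\theta i}|^3$.

Replace the $X_i$, one at a time, by independent standard normal variables. By Taylor's theorem, $E[\psi(M-x)\mid Z,u]$ changes in total by $O_p(n^{-1/2+})$, uniformly in $x$. To bound $\max_{\mathcal T}g_\theta$ up to $o_p(\sqrt{\log n})$, we may therefore assume that $X$ is Gaussian.

**Step 4: Proof of (A.8).**

Let $\mathcal G(\delta)$ be a fixed maximal $\delta$-separated subset of the unit sphere. Since $\hat\gamma_0\xrightarrow{p}\gamma\ne0$, the directions of $\Theta_n^-$ and of $\Theta_n^+$ form spherical caps with radii of order $n^{-a}$.

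For the upper bound, the larger cap is within distance $n^{-1-\varepsilon}$ of a subset of $\mathcal G(n^{-1-\varepsilon})$ with $O(n^{(q-1)(1-a+\varepsilon)})$ points. By (A.6), (A.7), Step 3 and a Gaussian union bound,
$$\max_{\Theta_n^+}g_\theta\le\big(2(q-1)(1-a+\varepsilon)\log n\big)^{1/2}(1+o_p(1)).$$

For the lower bound, let $\mathcal T$ be the set of points of $\mathcal G(n^{-1+\varepsilon})$ in the smaller cap. Its cardinality is of order $n^{(q-1)(1-a-\varepsilon)}$. By Lemma B.3(2) and (A.6), the conditional variances of $(g_\theta)_{\theta\in\mathcal T}$ are $1+o_p(1)$ and the conditional covariances are $o_p(1)$, uniformly. Take $X$ Gaussian, by Step 3. The Sudakov–Fernique comparison with independent normal variables gives
$$E\big[\max_{\mathcal T}g_\theta\mid Z,u\big]\ge(1-o_p(1))(2\log|\mathcal T|)^{1/2}.$$
By Gaussian concentration, the maximum is within $O_p(1)$ of this expectation. Thus
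$$\max_{\Theta_n^-}g_\theta\ge\big(2(q-1)(1-a-\varepsilon)\log n\big)^{1/2}(1-o_p(1)).$$
Letting $\varepsilon\to0$ proves (A.8). Part 2 follows from (A.5). $\square$

### A.7 Corollary 3.6

If $b<\infty$, then $\ell\to\infty$ and $\rho_n\to1$. Parts 2 and 3 of Theorem 3.5 give
$$\max_{\Theta_n}|t_\theta|=|t_{\rm OLS}|+b+o_p(1),\qquad \min_{\Theta_n}|t_\theta|=\max(|t_{\rm OLS}|-b,0)+o_p(1).$$
If $b=\infty$, they show that the values of $t_\theta$ become dense in every bounded interval. All claims then follow from Part 1 and $t_{\rm OLS}\xrightarrow{d}N$. $\square$

### A.8 Theorem 4.1

**Step 1: The strata do not depend on the outcome.**

Conditional on $\hat\theta$, the probability that $[\hat\theta]\ne[\gamma]$ is at most $\sum_j|\hat\theta_j-\gamma_j|/\delta_n=o_p(1)$. We may therefore replace $D$ by $D_{[\gamma]}$. Then $D$ and $R$ are functions of $(Z,U)$.

**Step 2: Properties of $\tilde X$.**

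We have $0\preceq R\preceq I_n$ and $\operatorname{tr}(I_n-R)\le S+q=o(n)$. By the singular value decomposition of $DZ$, in operator norm,
$$\|RZ\|\le n^{1/4}/2,\qquad\|(Z'DZ+n^{1/2}I_q)^{-1}Z'D\|\le n^{-1/4}/2.\tag{A.9}$$
The second bound gives $\max_i|\tilde X_i|=O_p(n^{1/4+})$.

With $e_i=X_i-E[X_i\mid Z_i]$, the Cauchy–Schwarz inequality gives
$$E\big[\|(I_n-R)e\|^2\mid Z,U\big]\le\sum_i(1-R_{ii})\operatorname{Var}(X_i\mid Z_i)\le(S+q)^{1/2}O_p(n^{1/2})=o_p(n).$$
Hence $e'\tilde X/n=e'X/n+o_p(1)\xrightarrow{p}E[e_i^2]>0$. It follows that
$$\|X\|^2\ge\tilde X'X\ge\|\tilde X\|^2\ge\frac{(e'\tilde X)^2}{\|e\|^2}=n\big(E[e_i^2]+o_p(1)\big).$$
Since the $\sigma_i^2$ are bounded, this proves the lower bound on $\Delta_n$.

**Step 3: Conclusion.**

We have $\tilde v=Du+w$, where $w=hn^{-1/2}DX-DZ(\hat\theta-\gamma)$ and $\|w\|=O_p(1)$. Lemma B.2 thus applies, conditional on $(W,U)$. By the first bound in (A.9),
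$$\tilde X'\tilde v=\tilde X'u+hn^{-1/2}\tilde X'X+O_p(n^{1/4}).$$
Since $\max_i|\tilde X_i|=o_p(\|\tilde X\|)$, the variable $\tilde X'u/(\sum_i\tilde X_i^2\sigma_i^2)^{1/2}$ is asymptotically standard normal conditional on $(W,U)$. The first claim follows.

If $E[X_i\mid Z_i]$ is affine, then $X=Zd+e$ for some $d$, because $W_i$ is centered. By Step 2,
$$\|\tilde X-e\|\le\|RZd\|+\|(I_n-R)e\|=o_p(n^{1/2}).$$
The limit of $\Delta_n$ follows from the law of large numbers. $\square$

## B Technical lemmas

The first lemma is deterministic. It therefore applies however the strata were chosen.

**Lemma B.1.** *There is a function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that whenever $A>0$,*
$$\Big|p-2\Phi\Big(-\frac{|\tilde X'\tilde v|}{(AV/B)^{1/2}}\Big)\Big|\le\omega(\Lambda),\qquad\Lambda=\frac{\max_i\tilde X_i^2\,\max_i\tilde v_i^2}{V}.$$

*Proof:* It suffices to consider a sequence of arrays with $\Lambda\to0$. Singletons can be discarded. Let $\pi$ be uniform on $\mathbb S_n$.

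By Theorem 2.1 and Remark 2.2(4) of Tuvaandorj (2024), $V^{-1/2}\sum_i\tilde X_i\tilde v_{\pi(i)}$ is asymptotically standard normal provided that
$$V^{-2}\sum_sn_s^{-1}\sum_{i,j\in s}\tilde X_i^4\tilde v_j^4\to0.$$
The left-hand side is at most $\Lambda$.

The denominator of $\mathcal W^\pi$ has mean $B\ge V/2$. Its variance is at most
$$\sum_s(n_s-1)^{-1}\sum_{i,j\in s}\tilde X_i^4\tilde v_j^4\le\Lambda V^2.$$
Hence $(B/V)\mathcal W^\pi\xrightarrow{d}\chi_1^2$, and the distribution functions converge uniformly. Evaluating them at $(B/V)(\tilde X'\tilde v)^2/A$ gives the result. $\square$

**Lemma B.2.** *Suppose that, given a $\sigma$-field $\mathcal F$, the $u_i$ are independent and centered, with variances $\sigma_i^2$ bounded away from zero and bounded fourth moments. Let $D$ and $\tilde X=D\tilde X$ be $\mathcal F$-measurable. Let $\tilde v=Du+w$, where $w=Dw$ is any random vector such that*
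$$\max_i|\tilde X_i|\,\big(1+\|w\|+\max_i|u_i|\big)=o_p(\|\tilde X\|).$$
*If the $\sigma_i^2$ are all equal, or if $\min_sn_s\to\infty$, then*
$$p=2\Phi\Big(-|\tilde X'\tilde v|\big/\big(\textstyle\sum_i\tilde X_i^2\sigma_i^2\big)^{1/2}\Big)+o_p(1).$$

*Proof:* First take $w=0$. Each of $A,B,V$ is a positive semidefinite quadratic form $u'Qu$, with $\operatorname{tr}Q\le\|\tilde X\|^2$. By (A.1), the operator norm of $Q$ is at most $2\max_i\tilde X_i^2$. The conditional variance of the form is thus at most $C\operatorname{tr}(Q^2)=o_p(\|\tilde X\|^4)$. Moreover,
$$E[V\mid\mathcal F]=\sum_s\|\tilde X^s\|^2\,n_s^{-1}\sum_{i\in s}\sigma_i^2,$$
which is of exact order $\|\tilde X\|^2$.

With equal variances, $E[A\mid\mathcal F]=E[B\mid\mathcal F]=\sigma^2\sum_s(1-1/n_s)\|\tilde X^s\|^2$. If instead $\min_sn_s\to\infty$, then $V/B\to1$ and
$$E[A\mid\mathcal F]=\sum_i\tilde X_i^2\sigma_i^2+O(\|\tilde X\|^2/\min_sn_s).$$
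In both cases, $AV/B=(1+o_p(1))\sum_i\tilde X_i^2\sigma_i^2$.

By (A.1), adding $w$ changes each of $A^{1/2},B^{1/2},V^{1/2}$ by $o_p(\|\tilde X\|)$. Finally, $\max_i|\tilde v_i|\le2\max_i|u_i|+\|w\|$, so $\Lambda=o_p(1)$. The result follows from Lemma B.1. $\square$

The next lemma identifies $n^{-1}$ as the scale at which the strata change. The overlap $r$ is defined in Section A.6.

**Lemma B.3.** *Suppose that $Z_i$ is sub-Gaussian and satisfies Assumption 3(b).*

1. *Let $\delta\ge n^{-2}$ be a nonrandom sequence. W.p.a.1, any two unit vectors at distance at most $\delta$ assign the same rank to all but at most $Cn^2\delta\log n+n^{2/3}$ units.*
2. *Use equal sizes, with $\ell\le\log^2n$. Let $\varepsilon\in(0,1)$, and let $\mathcal G$ be a nonrandom $n^{-1+\varepsilon}$-separated set of unit vectors. Then $r(\theta_1,\theta_2)=o_p(1)$, uniformly over distinct $\theta_1,\theta_2\in\mathcal G$ with $\theta_1'\theta_2\ge0$.*

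*Proof:* Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^j$, $j\in\{1,2\}$, with density at most $M$. Call $i$ *crowded* if another point lies within sup-norm distance $d$ of $Y_i$. The expected number of crowded points is at most $n^2M(2d)^j$.

A given point can be the only neighbor of at most $2^j$ others, since these are more than $d$ apart and lie in a cube of side $2d$. Moving one point thus changes the count by at most 5. By the bounded differences inequality,
$$P\big(\text{number of crowded points}>n^2M(2d)^j+n^{2/3}\big)\le\exp(-2n^{1/3}/25).\tag{B.1}$$

For Part 1, fix a polynomial $\delta$-net of the sphere. Apply (B.1) to $Y_i=Z_i'\theta_0$ for each point $\theta_0$ of the net, with $d=\delta\log n$. Two unit vectors at distance at most $\delta$ are both within $2\delta$ of a common $\theta_0$. W.p.a.1, $4\delta\max_i\|Z_i\|<d$. A unit that is not crowded at $\theta_0$ then has the same rank under all three vectors.

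For Part 2, let $d=n^{-1+\varepsilon/4}$. The sine of the angle between $\theta_1$ and $\theta_2$ is at least $n^{-1+\varepsilon}/2$. Thus $Y_i=(Z_i'\theta_1,Z_i'\theta_2)$ has density at most $Cn^{1-\varepsilon}$. By (B.1), w.p.a.1, at most $Cn^{1-\varepsilon/2}+n^{2/3}$ units are crowded, simultaneously for all such pairs.

For any unit vector $\theta$, at most $2\max_i\|Z_i\|/d$ strata have index range larger than $d$. These strata contain $O_p(\ell n^{1-\varepsilon/4}\sqrt{\log n})=o_p(n)$ units.

Consider a unit that is not crowded, and whose strata under $\theta_1$ and $\theta_2$ both have range at most $d$. No other unit belongs to both of these strata. This applies to all but $o_p(n)$ units, so $r=o_p(1)$ uniformly. $\square$

**Lemma B.4.** *Use equal sizes. Suppose that either Assumption 3 holds, or $W_i$ and $u_i$ are independent and Gaussian with $\gamma\ne0$. Let $s^2=\operatorname{Var}(X_i\mid Z_i'\gamma)$ and $v_i=\mu+Z_i'\gamma_n+u_i$, where $\gamma_n=\gamma+O(n^{-1/2})$. For any $c\in(0,1/2)$, uniformly over $\|\theta-\gamma\|\le n^{-c}$,*
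$$\frac{X'D_\theta X}{n\rho_n}\xrightarrow{p}s^2,\qquad p(\theta)-2\Phi\Big(-\frac{|X'D_\theta v|}{\sigma s(n\rho_n)^{1/2}}\Big)\xrightarrow{p}0.$$

*Proof:* All coordinates of $D_\theta X$ and $D_\theta v$ are $O_p(\sqrt{\log n})$. By Lemma B.1, it suffices to show that, uniformly,
$$n^{-1}\big(\|\tilde X\|^2,\,V,\,A,\,B\big)=\rho_ns^2\big(1,\ \sigma^2,\ \rho_n\sigma^2,\ \rho_n\sigma^2\big)+o_p(1).\tag{B.2}$$

By (A.2), $\|D_\theta Z\gamma_n\|=O_p(n^{1/2-c}+(\ell\log n)^{1/2})$ uniformly. By (A.1), we may thus replace $\tilde v$ by $D_\theta u$.

Next, replace $\theta/\|\theta\|$ by the nearest point of a polynomial $n^{-2}$-net of the sphere. By Lemma B.3(1), this alters $O_p(n^{2/3})$ strata. Each stratum contributes $O_p(\ell\log^2n)$ to the four sums in (B.2), so the total change is $o_p(n)$.

At such a net point $\theta$, write $X_i=d_\theta Z_i'\theta+\eta_i$, where $\eta_i$ is centered and independent of $(Z_i'\theta,u_i)$. Under Assumption 3, we take $d_\theta=0$. In both cases, $d_\theta$ is bounded and $\operatorname{Var}(\eta_i)\to s^2$, uniformly. By (A.1) and (A.2), we may replace $\tilde X$ by $D_\theta\eta$.

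Given $Z\theta$, each of the four sums now has $n/\ell$ i.i.d. terms, each with $L^k$ norm at most $C_k\ell$. Their expectations are those in (B.2), with $\operatorname{Var}(\eta_i)$ in place of $s^2$. By Whittle's inequality, the deviations from these expectations have $L^k$ norm at most $C_k(n\ell)^{1/2}\le C_kn^{5/8}$. Markov's inequality with $k$ large and a union bound over the net give (B.2). $\square$
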